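\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}

\title{\large Partial exponential stabilization of stochastic systems by time-invariant feedback: a criterion under a bracket condition on the free variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic systems with control in the drift are to be stabilized with respect to a part $y$ of the variables. The other variables $z$ range over a compact connected manifold of positive dimension and satisfy H\"ormander's bracket condition, and the linearization in $y$ is analytic. We prove that if this linearization can be steered to $y=0$ with positive probability from every state, then it has a homogeneous stochastic control Lyapunov function, smooth for $y\ne0$, and a Lipschitz time-invariant stabilizer. This gives a necessary and sufficient condition for local partial exponential stabilization in probability of the nonlinear system by Lipschitz feedback. If there are no $z$-variables, the only further obstruction to odd homogeneous feedback is an explicit finite set of fixed modes of topological origin. For one Wiener process, a Lie bracket test determines the optimal decay rate. Two mechanical examples are given.
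\end{abstract}

\section{Introduction}

A control Lyapunov function reduces the design of a stabilizer to a formula. This idea of Artstein and Sontag \cite{Art,Son} was carried over to stochastic equations by Florchinger \cite{Flo}. Zuyev and Vasylieva \cite{ZV} adapted it to partial stabilization, where the state is $x=(y,z)$ and only $y$ has to tend to zero. These results take the Lyapunov function as given. They do not say which systems have one.

For deterministic nonlinear systems, controllability yields in general only a discontinuous stabilizer \cite{Bro,CLSS}. At the level of the first approximation this difficulty disappears, because linear-quadratic theory applies. That theory also covers coefficients driven by a deterministic flow on a compact space \cite{JN}. With state-dependent white noise, it describes mean square stabilization; see \cite{WW} and the recent classification \cite{LW}. Stability in probability is a strictly weaker property, governed by moments of small order $p<1$ \cite{Kha}, and the corresponding cost is not convex. Backstepping \cite{DK} achieves it for systems with triangular noise. The density criterion of Rantzer and van Handel \cite{Ran,vH} is convex, but it is a sufficient condition, concerns almost every initial state, and does not imply stability.

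This paper settles the question in the first approximation, for analytic coefficients and bracket-generating $z$-dynamics on a compact connected manifold $Z$. The noise is prescribed and may be degenerate. If $\dim Z\ge1$, Lipschitz time-invariant feedback achieves the same optimal decay rate as arbitrary nonanticipative controls, even controls that need only succeed with positive probability. If $Z$ is a point, this can fail, and we compute the exact loss for odd homogeneous feedback. Both results hold for any number of Wiener processes. For a single process, we identify the optimal rate by means of Lie brackets.

The proof obtains a solution of the density inequality of \cite{vH} by a separation argument. A generic perturbation of the feedback then turns convergence from almost every state into stability. The results are stated and proved in Section~3 and applied to mechanical systems in Sections~4 and~5.

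\section{Notations and definitions}

Let $w=(w_1,\dots,w_k)$ be a standard Wiener process on a filtered probability space satisfying the usual conditions. A control is \emph{admissible} if it is a progressively measurable $\R^m$-valued process with locally integrable paths. Consider the system
\begin{equation}\label{nl}
dx=(f(x)+g(x)u)\,dt+\sum_{i=1}^k\sigma_i(x)\circ dw_i,\qquad x=(y,z),
\end{equation}
where $y$ lies in a neighborhood of $0\in\R^n$ and $z$ lies in a manifold $Z$, for instance a torus of angles. The coefficients are $C^\infty$, and $f,\sigma_i$ are tangent to $\{y=0\}$. We use the Stratonovich form; the Ito form differs only in $f$.

The \emph{first approximation} of \eqref{nl} is
\begin{equation}\label{lin}
\begin{aligned}
dy&=(A(z)y+B(z)u)\,dt+\sum_i C_i(z)y\circ dw_i,\\
dz&=a(z)\,dt+\sum_i c_i(z)\circ dw_i .
\end{aligned}
\end{equation}
Here $A=\partial_yf^y$, $B=g^y$, $C_i=\partial_y\sigma_i^y$, $a=f^z$ and $c_i=\sigma_i^z$ are evaluated at $y=0$, and superscripts denote components. Vector fields are \emph{bracket generating} at a point if their Lie algebra spans the tangent space there. The following is assumed throughout.

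\medskip\noindent
\textbf{(H)} \emph{$Z$ is a compact connected real-analytic manifold without boundary, the coefficients of \eqref{lin} are analytic, and $a,c_1,\dots,c_k$ are bracket generating at every point of $Z$.}
\medskip

The bracket condition holds, for example, if $Z$ is a periodic orbit or if the noise on $Z$ is nondegenerate. We also allow $Z$ to be a point, which means stabilization in all variables.

For $b:Z\to\R^n$ put $\partial_b=b(z)\cdot\partial_y$, and let $b_1,\dots,b_m$ be the columns of $B$. The generator of \eqref{lin} is
\[
\cL_u=F+\frac12\sum_iG_i^2+\sum_ju_j\partial_{b_j},\qquad
F=Ay\cdot\partial_y+a\cdot\partial_z,\quad G_i=C_iy\cdot\partial_y+c_i\cdot\partial_z .
\]

\begin{definition}
System \eqref{lin} is steerable if, for every initial state, some admissible control gives $\Pb\{\lim_{t\to\infty}y(t)=0\}>0$. We write $\lambda_*$ for the infimum of all $\lambda$ such that this holds with $e^{-\lambda t}y(t)$ in place of $y(t)$.
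\end{definition}

\begin{definition}
The class $\cH$ consists of the feedback laws $h$ that are $C^\infty$ for $y\neq0$ and satisfy $h(sy,z)=sh(y,z)$ for all $s\in\R$. For $h\in\cH$, $\Lambda(h)$ is the least $\lambda$ such that the solution of \eqref{lin} with $u=h(x)$ satisfies
\[
\limsup_{t\to\infty}t^{-1}\log|y(t)|\le\lambda\quad\text{a.s.}
\]
for every initial state.
\end{definition}

Every $h\in\cH$ is Lipschitz on bounded sets and vanishes at $y=0$.

\begin{definition}
A homogeneous $y$-stochastic control Lyapunov function ($y$-SCLF) for \eqref{lin} is a function $V$ that is smooth and positive for $y\ne0$, satisfies $V(sy,z)=|s|^pV(y,z)$ for some $p>0$ and all $s\in\R$, and has $\inf_u\cL_uV<0$ for $y\neq0$.
\end{definition}

Unlike \cite{ZV}, we do not require smoothness at $y=0$. That requirement is too restrictive even for scalar linear equations \cite{Kha}.

\begin{definition}
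Let $Z$ be a point. A number $\mu\in\R$ is a fixed mode if, for some $\gamma\in\R^k$, the subspace
\[
N(\mu,\gamma)=\{y:\ C_iy=\gamma_iy\text{ for all }i,\ (A-\mu I)y\in\operatorname{Im}B\}
\]
has dimension greater than $\operatorname{rank}B$. The largest fixed mode is denoted by $\mu_*$. We set $\mu_*=-\infty$ if there is none, and also whenever $\dim Z\ge1$.
\end{definition}

Fixed modes are eigenvalues of $A$, so there are finitely many.

Finally, put
\[
D_0b=Ab-(\partial_zb)a,\qquad D_ib=C_ib-(\partial_zb)c_i,
\]
so that $[\partial_b,F]=\partial_{D_0b}$ and $[\partial_b,G_i]=\partial_{D_ib}$. Let $R(z)$ be the span of all vectors $D_{i_1}\cdots D_{i_l}b_j(z)$ with $l\ge0$ and $0\le i_1,\dots,i_l\le k$. By Lemma~\ref{bundle} below, the class $\bar y$ of $y$ modulo $R(z)$ obeys a linear equation without control. We write $\lambda_0$ for the exponent $\Lambda$ of that equation, with $\lambda_0=-\infty$ if $R(z)=\R^n$.

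\section{Main results}

\begin{theorem}\label{T1}
Under (H), the following are equivalent:
\begin{itemize}
\item[(a)] system \eqref{lin} is steerable and $\mu_*<0$;
\item[(b)] $\Lambda(h)<0$ for some $h\in\cH$;
\item[(c)] system \eqref{lin} has a homogeneous $y$-SCLF.
\end{itemize}
Moreover,
\[
\inf_{h\in\cH}\Lambda(h)=\max\{\lambda_*,\mu_*\}.
\]
In particular, if $\dim Z\ge1$, steerability alone is equivalent to (b) and (c).
\end{theorem}

\begin{theorem}\label{T2}
Assume (H). If $h\in\cH$ and $\Lambda(h)<-\alpha<0$, then there are $p,K,r>0$ such that the solutions of the nonlinear system \eqref{nl} with $u=h(x)$ satisfy
\begin{equation}\label{est}
\Pb\Big\{\sup_{t\ge0}e^{\alpha t}|y(t)|\ge\varepsilon\Big\}\le K\Big(\frac{|y(0)|}{\varepsilon}\Big)^p,\qquad |y(0)|<\varepsilon\le r,\quad z(0)\in Z.
\end{equation}
If $\dim Z\ge1$, the following are equivalent:
\begin{itemize}
\item[(i)] the first approximation \eqref{lin} is steerable;
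\item[(ii)] some Lipschitz feedback $h$ with $h(0,z)=0$ gives \eqref{est} for system \eqref{nl}, with some $\alpha,p,K,r>0$;
\item[(iii)] there are $\alpha,\delta,K,r>0$ such that, whenever $|y(0)|<r$, some admissible control for \eqref{nl} gives
\[
\Pb\{|y(t)|+|u(t)|\le Ke^{-\alpha t}|y(0)|\text{ for all }t\ge0\}\ge\delta .
\]
\end{itemize}
\end{theorem}

Estimate \eqref{est} gives $y$-stability in probability, uniformly in $z$. It also gives exponential convergence with probability tending to one as $y(0)\to0$.

\begin{theorem}\label{T3}
Assume (H) and $k=1$. Then $\inf_{h\in\cH}\Lambda(h)=\max\{\lambda_0,\mu_*\}$. In particular, \eqref{est} can be achieved with any prescribed $\alpha>0$ in each of the following cases:
\begin{itemize}
\item[(1)] $\dim Z\ge1$ and $R(z)=\R^n$ at some point $z$;
\item[(2)] $Z$ is a point and the linearized Ito drift $(A+\frac12C_1^2,B)$ is a controllable pair.
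\end{itemize}
\end{theorem}

The proofs use the smoothness of stochastic flows \cite{Kun} and the following classical facts.

\begin{itemize}
\item[(F1)] (H\"ormander \cite[Section 22.2]{Hor}.) Let $\mathcal M=X_0+\sum_{i\ge1}X_i^2+c$, where $c$ is smooth and $X_0,X_1,\dots$ are smooth and bracket generating. On each relatively compact open set there is $\epsilon>0$ such that $\mathcal Mv\in H^s_{loc}$ implies $v\in H^{s+\epsilon}_{loc}$, for all distributions $v$ and all real $s$.
\item[(F2)] (Chow, Sussmann, Nagano, Krener \cite{AS}.) The orbit of a point under the flows of a family of vector fields is an immersed submanifold. Its dimension is the largest rank of a finite composition of these flows as a function of the times. The orbit is open if the family is bracket generating at the point. For analytic fields, its tangent spaces are spanned by the Lie algebra, and the set reachable forward in arbitrarily short time has interior in the orbit.
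\item[(F3)] (See \cite{Hir}.) Analytic sections of an analytic vector bundle over a compact $d$-dimensional manifold are $C^\infty$-dense. The jets of a residual set of smooth sections avoid any given countable family of submanifolds of codimension greater than $d$ in the jet spaces.
\item[(F4)] (See \cite{DM}.) A set definable in the o-minimal structure $\R_{an}$ is a finite union of analytic submanifolds. Fiber dimension is a definable function, and the dimension of a definable family is at most that of its base plus the largest fiber dimension.
\end{itemize}

\subsection{Reduction and Lyapunov exponents}

We allow \eqref{lin} to be posed on an analytic Euclidean vector bundle $\cE\to Z$ of rank $n\ge1$, with the stated form in local orthonormal frames. Adjoints refer to $dx=dy\,dz$, where $dz$ is a Riemannian volume.

\begin{lemma}\label{bundle}
The spaces $R(z)$ form an analytic subbundle $R$. System \eqref{lin} restricts to $R$ and induces an equation without control on $\cE/R$. If $R=\cE$, then $F,G_i,\chi\partial_{b_j}$ are bracket generating wherever the smooth function $\chi$ is nonzero.
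\end{lemma}

\begin{proof}
Write the flow of $F$ as $(\Phi(t)y,z(t))$. Then
\begin{equation}\label{der}
\frac d{dt}\,\Phi(t)^{-1}b(z(t))=-\Phi(t)^{-1}(D_0b)(z(t)).
\end{equation}
Analyticity in $t$ gives $\Phi(t)^{-1}R(z(t))\subset R(z(0))$, and reversing time gives equality. The same holds for each $G_i$. By (H) and (F2), these flows connect all points of $Z$. Thus $R$ has constant rank and is invariant. It contains the $b_j$, so the first two claims follow.

The $C^\infty$-module spanned by a Lie algebra of vector fields is closed under brackets. For $F,G_i,\chi\partial_{b_j}$ it contains the $\partial_{b_j}$, hence all vertical directions if $R=\cE$. By (H), it projects onto $TZ$.
\end{proof}

Let $\Pi$ be the bundle of lines in $\cE$, a compact connected analytic manifold. For $h\in\cH$, the fields $F+\sum h_j\partial_{b_j}$ and $G_i$ project to fields $X_h$ and $Y_i$ on $\Pi$. They define a Feller diffusion $\xi(t)$ with semigroup $P_t$. The function $Q_h=\cL_h\log|y|$ descends to $\Pi$, and
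\[
\log|y(t)|=\log|y(0)|+\int_0^tQ_h(\xi(s))\,ds+o(t)\quad\text{a.s.},
\]
since the martingale part has bounded integrands. Hence, for every ergodic stationary measure $\nu$ and $\nu$-almost every initial line,
\begin{equation}\label{erg}
\lim_{t\to\infty}t^{-1}\log|y(t)|=\int Q_h\,d\nu\quad\text{a.s.}
\end{equation}
This remains true for homogeneous $h$ that are only locally Lipschitz. The next lemma is a standard form of Khasminskii's formula \cite{Kha}.

\begin{lemma}\label{lyap}
For $h\in\cH$, $\Lambda(h)$ is the maximum of $\int Q_h\,d\nu$ over ergodic stationary measures $\nu$. For each $\lambda>\Lambda(h)$ there are $p\in(0,1)$ and $\psi\in C^\infty(\Pi)$ such that $V=|y|^pe^{p\psi}$ satisfies $\cL_hV<\lambda pV$ for $y\ne0$.
\end{lemma}

\begin{proof}
The maximum $\bar\lambda$ over all stationary measures is attained at an ergodic one, so $\bar\lambda\le\Lambda(h)$ by \eqref{erg}. Let $\lambda>\bar\lambda$. Weak limits of time-averaged laws are stationary. Therefore $q=T^{-1}\int_0^TP_tQ_h\,dt<\lambda$ on $\Pi$ for large $T$. Put
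\[
\psi=\int_0^T(1-t/T)P_tQ_h\,dt,\qquad W=\log|y|+\psi .
\]
Then $\cL_hW=q$, and the $G_iW$ are bounded. Ito's formula gives $\Lambda(h)\le\lambda$. Finally, $V=e^{pW}$ satisfies $\cL_hV=pV\big(q+\frac p2\sum_i(G_iW)^2\big)$, which is less than $\lambda pV$ for small $p$.
\end{proof}

\subsection{An alternative}

\begin{lemma}\label{alt}
Let $R=\cE$, $p\in(0,1)$ and $\kappa>0$. At least one of the following holds.
\begin{itemize}
\item[(A)] There are $h\in\cH$ and a smooth function $\rho>0$ on $\{y\ne0\}$ such that
\[
\rho(sy,z)=|s|^{-n-p}\rho(y,z),\qquad \cL_h^*\rho+\kappa\rho<0 .
\]
\item[(B)] There is a measurable function $v\ge0$ with $v(sy,z)=|s|^pv(y,z)$ and $\operatorname{ess\,sup}v/|y|^p=1$ such that, as distributions on all of $\cE$,
\[
\partial_{b_j}v=0\quad(j=1,\dots,m),\qquad(\cL_0+\kappa)v\ge0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Separation.} Let $\mathcal C\cong C(\Pi)$ be the space of continuous functions on $\{y\neq0\}$ with the homogeneity of $\rho$. Consider the convex cone in $\mathcal C$ formed by
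\begin{equation}\label{cone}
(\cL_0^*+\kappa)\rho-\sum_j\partial_{b_j}J_j,
\end{equation}
where $\rho\in\mathcal C$ is smooth and positive, and the $J_j$ are smooth with $J_j(sy,z)=s|s|^{-n-p}J_j(y,z)$. If the cone contains a strictly negative function, then (A) holds with $h=J/\rho$.

Otherwise the Hahn--Banach theorem gives a nonzero positive functional $\ell$ on $\mathcal C$ that is nonnegative on the cone. Since $J$ ranges over a linear space,
\begin{equation}\label{ell}
\ell(\partial_{b_j}J_j)=0,\qquad \ell((\cL_0^*+\kappa)\rho)\ge0\quad\text{for smooth }\rho\ge0 .
\end{equation}
For $\varphi\in C_c^\infty(\cE)$ define
\[
\varphi^\sharp=\int_\R\varphi(ty,z)|t|^{n+p-1}dt,\qquad
\varphi^\flat=\int_\R\varphi(ty,z)\operatorname{sgn}(t)|t|^{n+p-2}dt .
\]
Both integrals converge for $y\ne0$, as $n+p-2>-1$. They have the homogeneities of $\rho$ and $J_j$, respectively. Also $(\partial_b\varphi)^\sharp=\partial_b\varphi^\flat$, and $(\cL_0^*\varphi)^\sharp=\cL_0^*\varphi^\sharp$ because $\cL_0^*$ commutes with dilations of $y$.

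Thus $v(\varphi)=\ell(\varphi^\sharp)$ is a nonzero positive measure satisfying the differential relations in (B). It is even, and dilation by $r>0$ multiplies the mass of a set by $r^{n+p}$. In particular, it does not charge $\{y=0\}$. It remains to show that $v$ has a bounded density near $\{|y|=1\}$.

\emph{Boundedness.} On $\{y\neq0\}$ put $\mathcal M=\cL_0+\sum_j(|y|\partial_{b_j})^2$. By Lemma~\ref{bundle}, (F1) applies to $\mathcal M$ and $\mathcal M^*$. The function $(\mathcal M^*-\cL_0^*)\rho$ has the form $\sum\partial_{b_j}J_j$. So the inequality in \eqref{ell} also holds for $\mathcal M^*$.

On $\mathcal C\cong C(\Pi)$, the operator $\mathcal M^*$ is a diffusion generator plus a bounded potential. For large $\beta$, the Feynman--Kac formula gives a positive bounded resolvent $S=(\beta-\mathcal M^*)^{-1}$. It preserves smoothness by (F1). For smooth $\rho\ge0$,
\[
\ell(\rho)=\ell((\beta-\mathcal M^*)S\rho)\le(\beta+\kappa)\,\ell(S\rho).
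\]
Hence the measures $v_l(\varphi)=\ell(S^l\varphi^\sharp)$ satisfy
\[
v\le(\beta+\kappa)^lv_l,\qquad(\beta-\mathcal M)v_l=v_{l-1}\quad\text{on }\{y\ne0\}.
\]
By (F1) and Sobolev embedding, $v_l$ is continuous on $\{1/2<|y|<2\}$ for large $l$. So $v$ has a density bounded by a multiple of $|y|^p$. Normalizing it gives (B).
\end{proof}

\subsection{Two ways to exclude (B)}

Steerability implies the following finite-time property.

\medskip\noindent
\textbf{(W)} \emph{For each initial state with $|y(0)|=1$ there are $\delta\in(0,1)$ and $K>2$ such that, for every $\varepsilon>0$, some $T>0$ and some admissible control give}
\[
\Pb\Big\{\max_{t\le T}|y(t)|<K,\ |y(T)|<\varepsilon\Big\}>\delta .
\]

\begin{lemma}\label{steer}
If (W) holds, then $\lambda_0<0$. If also $R\ne0$, then (B) fails for the system restricted to $R$, for some $p\in(0,1)$ and $\kappa>0$.
\end{lemma}

\begin{proof}
Property (W) passes to $R$ and to $\cE/R$. We begin with a construction valid for both.

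For a fixed control, the solution map $x\mapsto x(t;x)$ is a diffeomorphism whose derivatives are continuous in $(t,x)$. This follows from the smoothness of the uncontrolled flow and variation of constants. Given an initial state as in (W), choose $\varepsilon<1$ with
\[
\delta\log\varepsilon+(1-\delta)\log K<-2,
\]
and take the corresponding $T$ and control. For a small compact neighborhood $U\subset\{1/2<|y|<2\}$ of this state, the inequality in (W) remains true for $y_U(t)=\max_{x\in U}|y(t;x)|$. Put
\[
\tau=T\wedge\inf\{t:y_U(t)\ge K\},\qquad\eta=\max\{y_U(\tau),\varepsilon\}.
\]
Then $\varepsilon\le\eta\le K$ and $\E\log\eta<-2$. Cover $\{|y|=1\}$ by the interiors of finitely many such sets $U$, and let $T_0$ be the largest of their times $T$.

\emph{The quotient.} Here the control has no effect. Restart the construction at each stopping time, rescaling the state to unit length. This gives times $\tau_l\le lT_0$ with $\log|\bar y(\tau_l)|\le\sum_{j\le l}\log\eta_j$. By the strong law for bounded martingale differences, the sum is less than $-l$ for large $l$. Since $\bar y$ does not vanish in finite time, $\tau_l\to\infty$. Thus $\liminf t^{-1}\log|\bar y(t)|\le-1/T_0$ almost surely. By \eqref{erg} and Lemma~\ref{lyap}, $\lambda_0\le-1/T_0$.

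\emph{The restriction.} Choose $p\in(0,1)$ so small that $\E\eta^p\le e^{-2p}$ for all sets of the cover, and put $\kappa=p/T_0$. Suppose that $v$ satisfies (B). By homogeneity, $\operatorname{ess\,sup}v\ge2^{-p}$ on the interior of some $U$. Hence there is a smooth probability density $\varphi$ supported in $U$ with $\int v\varphi\,dx>e^{-p}$.

Use the control attached to $U$, and let $\varphi_t$ be the image density of $\varphi$ under $x\mapsto x(t;x)$. This is a continuous process in $C_c^\infty$. With $\langle\cdot,\cdot\rangle$ denoting the integral of a product,
\begin{equation}\label{ito}
d\langle v,\varphi_t\rangle=\langle v,\cL_{u(t)}^*\varphi_t\rangle\,dt+\sum_i\langle v,G_i^*\varphi_t\rangle\,dw_i .
\end{equation}
For smooth $v$ this is Ito's formula integrated against $\varphi$. For our $v$ it follows by approximation in $L^1_{loc}$.

By (B), the drift in \eqref{ito} is at least $-\kappa\langle v,\varphi_t\rangle$. So $e^{\kappa t}\langle v,\varphi_t\rangle$ is a local submartingale. It is bounded up to time $\tau$, because $0\le\langle v,\varphi_t\rangle\le y_U(t)^p$. Therefore
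\[
e^{-p}<\langle v,\varphi\rangle\le e^{\kappa T_0}\,\E\eta^p\le e^{-p},
\]
a contradiction.
\end{proof}

\begin{lemma}\label{liou}
If $k=1$ and $R=\cE$, then (B) fails for all $p\in(0,1)$ and $\kappa>0$.
\end{lemma}

\begin{proof}
Let $v$ satisfy (B), and let $\mathcal S$ be the space of smooth sections $b$ with $\partial_bv=0$. It contains the $b_j$. Take $b\in\mathcal S$ and put $e=D_1b$. The translations $y\mapsto y+sb(z)$ preserve $v$ and $dx$. Conjugating $\cL_0$ by them gives
\begin{equation}\label{quad}
\Big(F+s\partial_{D_0b}+\tfrac12(G_1+s\partial_e)^2+\kappa\Big)v\ge0\qquad\text{for all }s\in\R .
\end{equation}
The coefficient of $s^2$ yields $\partial_e^2v\ge0$. Thus, for every test function $\varphi\ge0$, the function
\[
s\mapsto\int v(y+se(z),z)\,\varphi(y,z)\,dx
\]
is convex. It is $O(|s|^p)$ at both infinities with $p<1$, so it is constant. Hence $e\in\mathcal S$, that is, $\mathcal S$ is invariant under $D_1$.

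It follows that $\partial_eG_1v=G_1\partial_ev+\partial_{D_1e}v=0$. Now \eqref{quad} reads $(\cL_0+\kappa)v+s\partial_{D_0b}v\ge0$ for all $s$, which forces $D_0b\in\mathcal S$. Since $R=\cE$, the function $v$ does not depend on $y$. Together with $0\le v\le|y|^p$, this gives $v=0$, a contradiction.
\end{proof}

\subsection{From a density to a stabilizer}

A \emph{rest point} of $h$ is a common zero of $X_h,Y_1,\dots,Y_k$ in $\Pi$. Lobry \cite{Lob} showed that generic pairs of vector fields are bracket generating. We need a version in which only the feedback may be perturbed. The dimension count in Step~3 follows an idea of Tougeron \cite{Tou}.

\begin{lemma}\label{gen}
Let $R=\cE$, and suppose that some $Y_i$ is not identically zero. The following hold for a $C^\infty$-dense set of $h\in\cH$.
\begin{itemize}
\item[(i)] The fields $X_h,Y_1,\dots,Y_k$ are bracket generating except at rest points.
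\item[(ii)] Rest points occur only if $Z$ is a point. At each of them, $Ay+Bh(y)=\mu y$ with a fixed mode $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $d=\dim\Pi$. Elements of $\cH$ are the smooth sections of an analytic vector bundle over $\Pi$. In a chart $y_1\neq0$ write $h=y_1u(\xi)$. Then $X_h(\xi)=X^{u(\xi)}(\xi)$, where $X^u$ is the projection of $F+y_1\sum u_j\partial_{b_j}$. The fields $X^u$ are analytic and affine in $u$. By Lemma~\ref{bundle}, the family $\{X^u,Y_i\}$ is bracket generating. We show that (i) and (ii) each hold on a residual set.

Fix $h_0\in\cH$ and a point $\xi$ that is not a rest point of $h_0$.

\emph{Step 1. There are $h$, equal to $h_0$ near $\xi$, and an embedded arc of $X_h$ from $\xi$ to a point $\zeta$ at which some $Y_i$ is nonzero.}

If some $Y_i(\xi)\ne0$, take the trivial arc. Otherwise $X_{h_0}(\xi)\neq0$. Then some coordinate $\theta$ satisfies $X^u\theta>0$ near $\xi$ for all $u$ in a small ball around the value given by $h_0$. Let $O$ be a small connected piece of the orbit of these fields $X^u$ through $\xi$.

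If all $Y_i$ vanished on $O$, the whole family $\{X^u,Y_i\}$ would be tangent to $O$. Then $O$ would be open, and all $Y_i$ would vanish identically by analyticity. Hence some $Y_i$ is nonzero on a dense open subset of $O$. By (F2), a piecewise constant control reaches this subset. Since $\theta$ increases along the trajectory, the control is a function of $\theta$. Smoothing this function, and interpolating with $h_0$ very close to $\xi$, moves the endpoint arbitrarily little. This gives $h$.

\emph{Step 2. Every finite jet of $h_0$ at $\xi$ is the jet of a feedback for which $X_h,Y_1,\dots,Y_k$ are bracket generating at $\xi$.}

Take $h$, $\zeta$ and $Y_i$ from Step~1. Choose $Y=\pm Y_i$ so that $e^{sY}\zeta$ lies off the arc for small $s>0$. Let $u^0=0$, and let $u^1,\dots,u^m$ be a basis of $\R^m$. For small distinct $s_0,\dots,s_m>0$, the pullbacks $(e^{s_jY})^*X^{u^j}$ and $Y_1,\dots,Y_k$ are bracket generating at $\zeta$, by continuity.

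Modify $h$ away from the arc so that $X_h=X^{u^j}$ near $e^{s_jY}\zeta$ for each $j$. Near $\zeta$, the local flow of the $j$th pullback is now $e^{-s_jY}e^{tX_h}e^{s_jY}$. Consequently, the orbit of $\xi$ under $X_h,Y_1,\dots,Y_k$ is open.

By (F2), this means that some composition of flows has rank $d$, a property that persists under $C^1$-small changes of $h$. By (F3), we may replace $h$ by a close analytic section. We may also keep its finite jet at $\xi$, since this is a finite set of continuous linear conditions. For analytic fields, an open orbit implies the bracket condition.

\emph{Step 3. Proof of (i).}

Let $\Sigma_r(\xi)$ be the set of $r$-jets of feedbacks at $\xi$ for which $\xi$ is not a rest point and the brackets of length at most $r$ do not span $T_\xi\Pi$. Failure to span is a polynomial condition on the jet.

Let $\Gamma$ be an irreducible component of the real Zariski closure of $\Sigma_r(\xi)$. It meets $\Sigma_r(\xi)$. Its preimage in the space of $r'$-jets is irreducible and has the same codimension. By Step~2, for large $r'$ this preimage contains a jet whose brackets of length at most $r'$ span. Its intersection with $\Sigma_{r'}(\xi)$ thus lies in a proper algebraic subset. There are finitely many components, and $\Sigma_{r'}(\xi)$ projects into $\Sigma_r(\xi)$. Repeating the argument gives
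\[
\operatorname{codim}\Sigma_r(\xi)\to\infty\quad\text{as }r\to\infty,\qquad\text{for every }\xi\in\Pi .
\]

Cover $\Pi$ by finitely many closed coordinate cubes. Over each cube, the family $\Sigma_r(\xi)$ is definable in $\R_{an}$. By (F4), the union of those fibers whose codimension exceeds $d$ is a finite union of submanifolds of codimension greater than $d$. By (F3), a residual set of feedbacks avoids these sets for all $r$. Such feedbacks satisfy (i).

\emph{Step 4. Proof of (ii).}

If $\dim Z\ge1$, then $a,c_1,\dots,c_k$ have no common zero, so there are no rest points. Let $Z$ be a point. Only $Bh$ matters, so we may assume that $B$ is injective.

Only finitely many joint eigenspaces $E_\gamma=\bigcap_i\ker(C_i-\gamma_iI)$ are nonzero. For $\mu$ outside the spectrum of $A$,
\[
N(\mu,\gamma)=E_\gamma\cap(\mu I-A)^{-1}\operatorname{Im}B .
\]
Suppose that this space has dimension $m$ for infinitely many $\mu$. By rationality in $\mu$, all columns of all $A^lB$ lie in $E_\gamma$. Their span is then invariant under $A$ and all $C_i$, so it equals $R=\R^n$. Thus all $C_i$ are scalar, which contradicts the hypothesis on the $Y_i$.

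So $\dim N(\mu,\gamma)\le m-1$ for all but finitely many $\mu$. By definition, $\dim N(\mu,\gamma)\le m$ unless $\mu$ is a fixed mode. Therefore the $0$-jets $[y:u]$ that give a rest point whose $\mu$ is not a fixed mode form a semialgebraic set of dimension at most $m-1$. The space of $0$-jets has dimension $d+m$, and (F3) applies.
\end{proof}

\begin{lemma}\label{syn}
Suppose that $R\ne0$ and that (A) holds for the system restricted to $R$. Then
\[
\inf_{h\in\cH}\Lambda(h)\le\max\{-\kappa/p,\ \lambda_0,\ \mu_*\}.
\]
\end{lemma}

\begin{proof}
\emph{Case 1: $R=\cE$ and some $Y_i\not\equiv0$.} The strict inequality in (A) survives $C^1$-small changes of $h$. We may therefore assume that $h$ is as in Lemma~\ref{gen}.

The function $f_t(x)=\E|y(t;x)|^p$ of the closed-loop system is smooth for $y\ne0$, homogeneous of degree $p$, and satisfies $\partial_tf_t=\cL_hf_t$. Put $I(t)=\int_{1\le|y|\le2}f_t\rho\,dx$. On integrating by parts, the terms on $|y|=1$ and $|y|=2$ cancel by homogeneity. Thus $I'\le-\kappa I$. For $\kappa'<\kappa$ and Lebesgue-almost every initial state, it follows that
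\begin{equation}\label{ae}
\sum_{l\ge1}e^{\kappa'l}|y(l)|^p<\infty\quad\text{a.s.}
\end{equation}

Let $\nu$ be an ergodic stationary measure. If its support contains a point other than a rest point, then $\nu$ has a smooth density near that point, by (F1). So \eqref{erg} and \eqref{ae} hold for a common initial state, and $\int Q_h\,d\nu\le-\kappa/p$. Otherwise $\nu$ is the unit mass at a rest point. There $y(t)=e^{\mu t+\gamma\cdot w(t)}y(0)$ with a fixed mode $\mu$, and $\int Q_h\,d\nu=\mu$. Lemma~\ref{lyap} gives the bound.

\emph{Case 2: $R=\cE$ and all $Y_i\equiv0$.} Then $c_i=0$ and $C_i=\gamma_i(z)I$. By (H), $Z$ is a point or a single periodic orbit. The vectors $D_0^lb_j(z)$ already span $R(z)$. By \eqref{der}, the classical weighted Gramian
\[
S(z)=\int_0^\infty e^{-2\beta t}\,\Phi(t)^{-1}B(z(t))B(z(t))^T\Phi(t)^{-T}dt
\]
is positive definite for every large $\beta$. Along $z(t)$ it satisfies $\dot S=2\beta S+AS+SA^T-BB^T$, so it is smooth. With $h=-\frac12B^TS^{-1}y$ and no noise, $y^TS^{-1}y$ decays as $e^{-2\beta t}$. The noise only multiplies $y(t)$ by $\exp\big(\sum_i\int_0^t\gamma_i\,dw_i\big)=e^{o(t)}$. Hence $\Lambda(h)=-\beta$, which is arbitrarily negative.

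\emph{Case 3: $R\neq\cE$.} Fixed modes of the restriction are fixed modes of the full system. Cases 1 and 2 thus give a feedback $h_R$ on $R$ with $\Lambda(h_R)\le\max\{-\kappa/p,\mu_*\}$. Compose it with the orthogonal projection onto $R$. The result $h_\infty$ is homogeneous and locally Lipschitz.

Choose $h_l\in\cH$ converging to $h_\infty$ uniformly on $\{|y|=1\}$, and stationary measures $\nu_l$ with $\int Q_{h_l}d\nu_l=\Lambda(h_l)$. Then $Q_{h_l}\to Q_{h_\infty}$ uniformly. By Gr\"onwall's inequality, the semigroups converge strongly on $C(\Pi)$. So every weak limit of the $\nu_l$ is stationary for $h_\infty$. It now suffices to bound $\int Q_{h_\infty}d\nu$ for ergodic $\nu$.

Both $\{\bar y=0\}$ and its complement are invariant, so $\nu$ is carried by one of them. In the first case the integral is at most $\Lambda(h_R)$. In the second case, $|\bar y(t)|/|y(t)|$ is a positive stationary process. Its logarithm divided by $t$ tends to zero in probability, and \eqref{erg} bounds the integral by $\lambda_0$.
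\end{proof}

\subsection{Proofs of the theorems}

We first note that, for every $h\in\cH$,
\begin{equation}\label{low}
\Lambda(h)\ge\max\{\lambda_0,\mu_*\}.
\end{equation}
The bound by $\lambda_0$ follows from $|y|\ge|\bar y|$. Let $\mu$ be a fixed mode. The continuous odd map $y\mapsto(A-\mu I)y+Bh(y)$ sends the unit sphere of $N(\mu,\gamma)$ into $\operatorname{Im}B$, whose dimension is less than $\dim N(\mu,\gamma)$. By the Borsuk--Ulam theorem it has a zero $y_0$. Then $e^{\mu t+\gamma\cdot w(t)}y_0$ is a closed-loop solution, which proves \eqref{low}. If $R=0$, then $\Lambda(h)=\lambda_0$ for every $h$; this covers the case omitted in Lemma~\ref{syn}.

\begin{proof}[Proof of Theorem~\ref{T1}]
Assume (a). Then (W) holds. By Lemmas~\ref{alt} and~\ref{steer}, $\lambda_0<0$, and (A) holds on $R$ for some $p,\kappa$ if $R\ne0$. Lemma~\ref{syn} gives (b). Only (W) and $\mu_*<0$ were used. Conversely, (b) implies steerability, and it implies $\mu_*<0$ by \eqref{low}.

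Lemma~\ref{lyap} shows that (b) implies (c). Assume (c). Since $\cL_uV$ is affine in $u$, a partition of unity on $\Pi$ gives $h\in\cH$ with $\cL_hV<0$, as in \cite{Art}. By compactness, $\cL_hV\le-\beta V$ for some $\beta>0$. Then $e^{\beta t}V(x(t))$ is a nonnegative supermartingale, so $\Lambda(h)\le-\beta/p$.

Replacing $A$ by $A-\lambda I$ amounts to multiplying $y$ and $u$ by $e^{-\lambda t}$. It lowers $\Lambda(h)$, $\lambda_*$ and $\mu_*$ by $\lambda$. The equivalence of (a) and (b) for all $\lambda$ gives the formula for the infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
Write \eqref{nl} in the variables $(y/s,z)$ with control $u/s$. As $s\downarrow0$, its coefficients converge to those of \eqref{lin}, with all derivatives, on compact sets.

Let $\Lambda(h)<-\alpha$, and take $V$ from Lemma~\ref{lyap} with $\lambda=-\alpha$. By this convergence and homogeneity, the generator of the nonlinear closed loop maps $V$ to a function at most $-\alpha pV$ for $0<|y|\le r$, if $r$ is small. The set $\{y=0\}$ is invariant. Hence $e^{\alpha pt}V(x(t))$, stopped when $e^{\alpha t}|y(t)|$ reaches $\varepsilon\le r$, is a nonnegative supermartingale. As $V$ is comparable to $|y|^p$, the maximal inequality gives \eqref{est}.

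Let $\dim Z\ge1$. By Theorem~\ref{T1} and the above, (i) implies (ii). Taking $\varepsilon$ to be a large multiple of $|y(0)|$ in \eqref{est} shows that (ii) implies (iii).

Assume (iii), with $K>2$. Fix $(y_0,z_0)$ with $|y_0|=1$, fix $\varepsilon>0$, and choose $T$ with $Ke^{-\alpha T}<\varepsilon/2$. Take the control given by (iii) for the state $(sy_0,z_0)$, and replace it by zero whenever $|u|>Ks$. This does not change the solution on the event in (iii). Compare $(y/s,z)$ with the solution of \eqref{lin} from $(y_0,z_0)$ under the control $u/s$, which is bounded by $K$. Stop both when either $y$-component reaches norm $K+2$. By Gr\"onwall's inequality, their uniform distance on $[0,T]$ tends to zero in probability as $s\downarrow0$. Thus \eqref{lin} satisfies (W) with constants $\delta/2$ and $K+1$. The proof of Theorem~\ref{T1} gives (b), and hence (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
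If $R\neq0$, Lemmas~\ref{alt} and~\ref{liou} give (A) on $R$ for $p=1/2$ and every $\kappa>0$. Lemma~\ref{syn} and \eqref{low} yield the formula.

In case (1), $R=\cE$ by Lemma~\ref{bundle}, so $\lambda_0=\mu_*=-\infty$. In case (2), put $A'=A+\frac12C_1^2$. The space $R$ is $A'$-invariant and contains $\operatorname{Im}B$, so $R=\R^n$. Further,
\[
N(\mu,\gamma)\subset\{y:(A'-(\mu+\gamma^2/2)I)y\in\operatorname{Im}B\}.
\]
By the Hautus test, the space on the right has dimension $\operatorname{rank}B$. So there are no fixed modes. In both cases Theorem~\ref{T2} applies with any $\alpha>0$.
\end{proof}

\begin{remark}\rm
A fixed mode can rule out every continuous time-invariant stabilizer, homogeneous or not. Consider
\[
dy_1=y_3\,dt,\qquad dy_2=y_3\,dw,\qquad dy_3=u\,dt .
\]
Here $R=\R^3$, and $0$ is a fixed mode since $N(0,0)=\{y_3=0\}$. Any zero of a feedback $h$ on this plane is an equilibrium. An asymptotically stabilizing $h$ must therefore have constant sign on a punctured disc in the plane, say positive. A solution starting with $y_1>0$ and $y_3>0$ then has nondecreasing $y_1$ as long as it stays near the origin. This contradicts asymptotic stability in probability.

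If a clock $dz=dt$ on the circle is added, Theorem~\ref{T3} gives any decay rate. If $dz=0$ is added instead, the system is steerable, by the same clock-dependent control, but the obstruction remains. So the bracket condition in (H) cannot simply be dropped.
\end{remark}

\begin{remark}\rm
Theorem~\ref{T3} fails for $k=2$. Let $q\in\R^3$, $v\in\R$, $Nq=(q_2,q_3,0)$, and
\[
dq=(q+Nq+ve_3)\,dt+v(e_1\,dw_1+e_2\,dw_2),\qquad dv=u\,dt .
\]
The drift pair is controllable. With $\theta=vq_3/|q|^2$, the drift of $\log|q|$ is
\[
1+\frac{q\cdot Nq}{|q|^2}+\theta+\theta^2\ge1-\frac1{\sqrt2}-\frac14>0 .
\]
A continuous local martingale cannot tend to $-\infty$. Hence, if $q(0)\ne0$, then $q$ almost surely neither reaches nor tends to zero, whatever the control.
\end{remark}

\section{Inverted pendulum with a randomly vibrating pivot}

Consider the pendulum with a moving mass from \cite{ZV}. Let $m_0$ and $I$ be the mass and moment of inertia of the carrier, and $\varphi$ its angle. A point mass $m_1$ is attached at distance $l$ by a spring of stiffness $\varkappa$. It has displacement $s$ and is driven by the force $u$. Random vertical vibration of the pivot replaces gravity $g$ by $g+\varsigma\dot w$. The equations linearized at the upper equilibrium are
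\begin{align*}
(I+m_1l^2)\ddot\varphi+m_1l\ddot s&=(g+\varsigma\dot w)\big((m_0/2+m_1)l\varphi+m_1s\big),\\
m_1l\ddot\varphi+m_1\ddot s&=(g+\varsigma\dot w)m_1\varphi-\varkappa s+u .
\end{align*}
The Ito and Stratonovich forms coincide. Suppose that $I\ne m_0l^2/2$. Then
\[
q=(I+m_1l^2)\varphi+m_1ls,\qquad r=(m_0/2+m_1)l\varphi+m_1s
\]
are independent coordinates. We have $\ddot q=(g+\varsigma\dot w)r$, and $u$ enters $\ddot r$ with a nonzero coefficient. So the drift pair is controllable.

By Theorem~\ref{T3}(2), for every noise intensity $\varsigma$ and every $\alpha>0$, a Lipschitz time-invariant feedback gives \eqref{est} for all four variables of the nonlinear pendulum. The noise multiplies the virtual control $r$, so these equations lack the triangular structure used in \cite{DK}.

\section{Stabilization of a randomly turning vehicle by one thruster}

Consider a planar vehicle with position $q\in\R^2$, velocity $v$ and heading $z\in\R/2\pi\mathbb Z$. It has one reversible thruster directed along $e(z)=(\cos z,\sin z)$. The heading is random and is not controlled:
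\[
dq=v\,dt,\qquad dv=(-\nabla U(q)+ue(z))\,dt+\sigma(q)\,dw,\qquad dz=\omega\,dt+\varsigma\,dw .
\]
Here $U$ and $\sigma$ are smooth, $\nabla U(0)=0$, $\sigma(0)=0$ and $\varsigma\ne0$. The origin may be a maximum of the potential $U$.

Take $y=(q,v)$. Assumption (H) holds. With $b=(0,e)$ and $e'=de/dz$, we find
\[
D_1b=(0,-\varsigma e'),\qquad D_0b=(e,-\omega e'),\qquad D_0D_1b=(-\varsigma e',-\omega\varsigma e).
\]
Together with $b$, these vectors span $\R^4$. By Theorem~\ref{T3}(1), a feedback $u=h(q,v,z)$ locally stabilizes the position and velocity in probability at any prescribed exponential rate.

\section{Conclusion}

Under (H) with $\dim Z\ge1$, a homogeneous $y$-SCLF for the first approximation exists exactly when that approximation is steerable with positive probability. The same condition characterizes local partial exponential stabilization of the nonlinear system by Lipschitz time-invariant feedback. When there are no free variables, the fixed modes are the only additional obstruction for feedback in the class $\cH$. For one Wiener process, the optimal rate is determined by these modes and by the uncontrolled quotient.

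The proof does not give the feedback in closed form. It reduces the design on the reachable bundle to making the linear expression \eqref{cone} negative, followed by an arbitrarily small perturbation of $J/\rho$.

\end{document}
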